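# On the Moments of Variance-Reduced Stochastic Gradient Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for SAGA and SVRG Langevin diffusion are usually stated in the Wasserstein distance of order two. We ask how far the order can be raised, that is, how many moments of the iterates stay bounded. Consider $N$ convex components, condition number $\kappa$, smoothness $M$, step size $\delta$ and batch size $n$. For SAGA the worst-case answer is $n/(\delta M)+N/\kappa$, up to universal constants. SVRG with epoch length $\tau$ has sub-Gaussian iterates when $\delta M\tau<2$, and the constant $2$ is sharp. With the classical long epochs and fixed $\delta M$ and $n$, it keeps only $2+\Theta(1/\log\kappa)$ moments in the worst case, however large $N$ is. The two methods, which look alike in mean square, can thus be arbitrarily far apart in higher moments on a single target.

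## 1 Introduction

Optimization and sampling share much of their machinery, but they ask different things of it. An optimizer succeeds if its typical iterate is near a minimizer. A sampler is used to estimate variances, higher-order statistics and the errors of those estimates, so its rare iterates matter as well. A technique that is harmless in the first setting needs a second look when it is moved to the other.

Variance reduction is such a technique. SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) correct a stochastic gradient using gradients stored at earlier iterates. Dubey et al. (2016) brought both to stochastic gradient Langevin diffusion (SGLD; Welling and Teh, 2011). Chatterji et al. (2018) proved $W_2$ bounds for the resulting samplers, SAGA-LD and SVRG-LD, and for an underdamped control-variate method, CV-ULD. Their bounds and experiments favored SAGA, and they left open whether SVRG is inherently the worse sampler.

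Later work gives bounds in relative entropy (Kinoshita and Suzuki, 2022), mean square errors of time averages (Lu et al., 2025), and a law of large numbers for SAGA-LD with test functions of linear growth (Rásonyi, 2026). High accuracy can be reached by adding rejection steps (Chen et al., 2026). These results do not locate the order at which moments of the original samplers cease to be bounded.

That order is a familiar object for random linear recursions (Kesten, 1973). It has been studied for stochastic gradient descent by Gürbüzbalaban et al. (2021), Hodgkinson and Mahoney (2021) and Pavasovic et al. (2023). There, heavy tails come from mini-batch gradient steps that expand distances. In our setting no such step is expansive, and SGLD has moments of every order. Any loss of moments is caused by the stored gradients.

In this work we measure that loss. As an example of our results, fix any small value of $\delta M$, any batch size and any $\epsilon>0$. There is a smooth, strongly log-concave target on which SAGA-LD has a bounded moment of order $1/\epsilon$, while SVRG-LD has an unbounded moment of order $2+\epsilon$ for every epoch length $\tau\ge\kappa$.

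### Main Contributions

We determine the worst-case number of bounded moments of SAGA-LD up to universal constants, jointly in all parameters. The proof rests on a conservation law linking the iterate to the table of stored gradients. For SVRG-LD we find the sharp constant for the onset of heavy tails, the order of the number of moments for bounded $\kappa$, and its collapse to two as $\kappa$ grows. The collapse shows that the exponent in the $W_2$ guarantee of Chatterji et al. for Option I cannot be replaced by any fixed larger one. It also gives a precise sense in which the answer to their question is yes.

## 2 Preliminaries

The target is $p^*\propto e^{-f}$ on $\mathbb R^d$, with mode $x^*$. We write $|\cdot|$ for the Euclidean norm and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

**Assumptions on $f$:**

- **(A1) Sum-decomposable:** $f=\sum_{i=1}^N f_i$.
- **(A2) Smoothness:** each $f_i$ is convex with $\tilde M$-Lipschitz gradient. Put $M=N\tilde M$.
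- **(A3) Strong convexity:** $f$ is $m$-strongly convex. Put $\kappa=M/m$.

A *target* is any such sum, and $\tilde M,m$ need not be its best constants. Chatterji et al. use convexity of the $f_i$ implicitly, through co-coercivity. They also take the $f_i$ to be $C^2$ and $\nabla^2f$ to be Lipschitz. Our positive results do not need these last two conditions, and all our counterexamples satisfy them.

**Step size and batches:** Throughout, $\delta M\le1/8$ and $n\le N/4$. The batches $S$ are independent, uniformly random $n$-element subsets of $\{1,\dots,N\}$. Chatterji et al. allow repeated indices within a batch; the conventions agree when $n=1$.

**Tail index:** For a sampler with iterates $x_k$ and a deterministic start, define
$$\alpha=\sup\Big\{p>0:\ \sup_k\mathbb E|x_k-x^*|^p<\infty\Big\},\qquad \sup\emptyset=0 .$$
All our bounds hold for every start. Let $p^{(k)}$ be the law of $x_k$. Since $p^*$ has all moments, for $p\ge1$ the distance $W_p(p^{(k)},p^*)$ is bounded in $k$ if $p<\alpha$ and unbounded if $p>\alpha$.

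By Hölder's inequality, $\alpha<\infty$ also rules out bounds for all large $k$ on any Rényi divergence of order above one. Such bounds are available with full gradients (Erdogdu et al., 2022).

## 3 Variance Reduction Techniques

The overdamped samplers take the step
$$x_{k+1}=x_k-\delta g_k+\sqrt{2\delta}\,\xi_k,\qquad \xi_k\sim N(0,I_d).$$
With $F_S=\frac Nn\sum_{i\in S}f_i$, SGLD uses $g_k=\nabla F_S(x_k)$.

### 3.1 SAGA Langevin MC

SAGA-LD keeps a point $\phi_i$ for each component, initially $x_0$. It uses
$$g_k=\sum_{i=1}^N\nabla f_i(\phi_i)+\frac Nn\sum_{i\in S}\big(\nabla f_i(x_k)-\nabla f_i(\phi_i)\big),$$
and then sets $\phi_i\leftarrow x_k$ for $i\in S$.

### 3.2 SVRG Langevin MC

An epoch of SVRG-LD starts at a snapshot $\tilde x$ and takes $\tau$ steps with
$$g_k=\nabla f(\tilde x)+\nabla F_S(x_k)-\nabla F_S(\tilde x).$$
The next snapshot is the iterate reached after $\nu$ of these steps. In the terminology of Chatterji et al., **Option I** draws $\nu$ uniformly from $\{1,\dots,\tau\}$, and **Option II** takes $\nu=\tau$.

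### 3.3 Control Variates

CV-LD (Baker et al., 2019) uses $g_k=\nabla F_S(x_k)-\nabla F_S(x^*)$. CV-ULD uses the same $g_k$. One of its steps solves
$$dx=v\,dt,\qquad dv=-2v\,dt-\frac{g_k}{M}\,dt+\frac{2}{\sqrt M}\,dB_t$$
for time $\delta M$.

## 4 Moment Results

We start with SAGA, for which one formula covers every regime. Proofs are in the appendix.

**Theorem 4.1.** *For SAGA-LD:*

*(a) On every target,*
$$\alpha\ \ge\ \max\Big\{2,\ \frac1{700}\Big(\frac n{\delta M}+\frac N\kappa\Big)\Big\}.$$

*(b) If $\kappa\ge4$, there is a one-dimensional Gaussian target on which*
$$\alpha\ \le\ 400\Big(\frac n{\delta M}+\frac N\kappa\Big).$$

*The chain has a unique stationary law with finite second moment. Both bounds also hold for the supremum of the orders of the finite moments of its $x$-marginal.*

The first term does not deteriorate with $\kappa$, the second does not deteriorate with $\delta$, and neither involves $d$. The example in (b) is a parameter that appears in only about a $1/\kappa$ fraction of the observations. Next we turn to SVRG with short epochs.

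**Theorem 4.2.** *For SVRG-LD with either option:*

*(a) If $\delta M\tau<2$, then on every target $\sup_k\mathbb E e^{c|x_k-x^*|^2}<\infty$ for some $c>0$.*

*(b) If $\delta M\tau(1-n/N)>2$, there is a one-dimensional Gaussian target with $\kappa\le4/3$ and $\alpha<\infty$.*

Behind (a) is a deterministic fact: when $\delta M\tau<2$, a noise-free epoch decreases $f$ for every sequence of batches. Related estimates with smaller constants are used for corrected local steps in federated learning (Mitra et al., 2021). Well above the threshold, the amount of data no longer helps.

**Theorem 4.3.** *For SVRG-LD with either option:*

*(a) On every target and for every $\tau$, we have $\alpha\ge n/(32\kappa\delta M)$ whenever this number is at least $2$.*

*(b) If $\kappa\ge4$ and $\delta M\tau\ge32$, there is a one-dimensional Gaussian target with $\alpha\le16n/(\delta M)$.*

Theorem 4.1 might suggest that the dependence on $\kappa$ in part (a) can be removed. It cannot.

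**Theorem 4.4.** *For SVRG-LD:*

*(a) With Option I and $\tau\ge8/(\delta m)$, on every target,*
$$\alpha\ge2+\frac{\log2}{\log(1+\delta M\tau)}.$$

*(b) There are $C$ and $\kappa_0$, depending only on $\delta M$ and $n$, with the following property. Let $\kappa\ge\kappa_0$ be a multiple of $4$ and let $N$ be a multiple of $\kappa$. Then there is a target in dimension $\kappa/4+1$ on which, for both options and every $\tau\ge\kappa$,*
$$\alpha\le2+\frac C{\log\kappa}.$$

The condition $\tau\ge8/(\delta m)$ is the one in Theorem 4.2 of Chatterji et al., and it implies $\tau\ge\kappa$. For the shortest such epoch, $1+\delta M\tau\le10\kappa$, so (a) and (b) match in order. Finally, a fixed control variate loses no moments.

**Theorem 4.5.** *For SGLD, CV-LD and CV-ULD, $\alpha=\infty$ on every target.*

**Table 1.** Worst-case tail indices.

| Algorithm | Regime | Tail index |
|---|---|---|
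| SGLD, CV-LD, CV-ULD | all | $\infty$ |
| SAGA-LD | $\kappa\ge4$ | $\Theta\big(n/(\delta M)+N/\kappa\big)$ |
| SVRG-LD | $\delta M\tau<2$ | $\infty$ |
| SVRG-LD | $\delta M\tau\ge32$, $\kappa\ge4$ fixed, $\delta M/n$ small | $\Theta\big(n/(\delta M)\big)$ |
| SVRG-LD (I) | $\tau=\lceil8/(\delta m)\rceil$, $\delta M$ and $n$ fixed, $\kappa\to\infty$ | $2+\Theta(1/\log\kappa)$ |

**Comparison of Methods.** Take $\tau=N/n$, so that the two methods cost about the same per step, and let $\kappa\ge4$ be fixed. For $\delta<2n/(MN)$, SVRG-LD has the lighter tails in the worst case. For much larger steps the ranking reverses. The index of SVRG-LD falls like $n/(\delta M)$, while that of SAGA-LD stays of order $N$.

The gap is widest on the target of Theorem 4.4(b). Choosing first $\kappa$ and then $N/\kappa$ large gives the example in the introduction. By Theorem 4.3(a), SVRG-LD avoids the collapse when $\delta M/n$ is small compared with $1/\kappa$. SAGA-LD needs no such reduction.

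## 5 Conclusions

How gradients are stored determines how many moments a sampler keeps. SVRG replaces its whole memory at once, so one unusual iterate can affect a full epoch. SAGA changes its memory gradually, and every change is offset by a move of the iterate.

Our upper bounds on $\alpha$ are worst-case statements, and our lower bounds give boundedness rather than rates in $W_p$. Explicit rates over the full range of Theorem 4.1 remain open. So do the index of SVRG-LD between the regimes of Theorems 4.3 and 4.4, and the analogue of Theorem 4.1(a) for batches with repeated indices.

# Appendix

**Organization of the Appendix.** Appendix A removes the Gaussian noise from the problem. Appendix B treats SVRG and then SAGA, and Appendix C treats control variates. Appendix D lists the standard facts (D1)–(D5) used along the way.

## A Reduction to the Noise-Free Recursion

Translate and rescale so that $x^*=0$ and $\tilde M=1$. This preserves $\delta M$, $\kappa$ and $\alpha$. Next subtract from each $f_i$ its tangent plane at $0$, so that $f_i\ge0$, $f_i(0)=0$ and $\nabla f_i(0)=0$. This changes the SGLD estimate by a bounded vector and leaves the other estimates unchanged. From now on,
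$$M=N,\qquad m=N/\kappa,\qquad h:=\delta N\le\tfrac18,\qquad \gamma:=h/n,\qquad \delta=\gamma n/N\le\gamma/4 .$$

Each sampler is a Markov chain of the form
$$X_{k+1}=\mathcal F_{\omega_k}(X_k)+W_k,\qquad |W_k|\le w_k. \tag{1}$$
Here $\omega_k$ takes finitely many values and each $\mathcal F_\omega$ is Lipschitz. The pairs $(\omega_k,w_k)$ are identically distributed and independent of the past, and $w_k$ has all moments.

For SAGA, $X=(x,\phi_1,\dots,\phi_N)$. For SVRG, $X$ is the snapshot, one transition is an epoch, and $\omega$ consists of $\nu$ and the batches. Snapshots are iterates, and inner iterates have norm at most $C(|\tilde x|+w)$, so the snapshots determine $\alpha$.

Let $\bar X_k$ be the *noise-free* chain, obtained by setting $W_k=0$.

**Lemma A.1.** *Let $p\ge1$, let $T$ be a positive integer, and let $\Phi$ be a Lipschitz function of the state.*

*(a) Suppose $\Phi(X)\ge c|x|$ with $c>0$, and $\|\Phi(\bar X_T)\|_p\le\lambda\Phi(\bar X_0)$ from every start, with $\lambda<1$. Then $\sup_k\mathbb E|x_k|^p<\infty$.*

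*(b) Suppose $\Phi(X)\le|x|$ and $\mathbb P(\Phi(X_1)>R)>0$ for all $R$. Suppose that from every start with $\Phi(\bar X_0)>0$ there is a stopping time $\sigma\le T$ with $\|\Phi(\bar X_\sigma)_+\|_p\ge\lambda\Phi(\bar X_0)$, where $\lambda>1$. Then $\sup_k\mathbb E|x_k|^p=\infty$, even if $X_0$ is random.*

*Proof.* Run the two chains from the same state with the same $\omega_k$. Up to time $T$ their values of $\Phi$ differ by at most a constant times $\sum_{k<T}w_k$. Let $K$ be the $L^p$ norm of this bound.

In case (a), Minkowski's inequality gives $\|\Phi(X_{k+T})\|_p\le\lambda\|\Phi(X_k)\|_p+K$, which suffices.

In case (b), condition on the event $\Phi(X_1)>1+K/(\lambda-1)$. Apply the stopping rule repeatedly from time $\sigma_0=1$, waiting one step whenever $\Phi\le0$. This gives times $\sigma_j\le1+jT$, and $A_j=\|\Phi(X_{\sigma_j})_+\|_p$ satisfies $A_{j+1}\ge\lambda A_j-K$. Hence $A_j\ge\lambda^j$. But $A_j^p$ is at most a constant times $\sum_{k\le1+jT}\mathbb E|x_k|^p$, which would grow only linearly if the moments were bounded. ∎

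In each use of (b), the condition on $X_1$ holds because the last Gaussian increment has full support.

## B SVRG and SAGA: Proofs and Discussion

**Proof Overview and Techniques.** By Lemma A.1, it is enough to decide whether the underlying optimization method contracts in $L^p$. The mean square estimates that we need follow Johnson and Zhang (2013) and Hofmann et al. (2015). Higher moments require three further ingredients: an invariant region for an SVRG epoch, a target that turns noise spread over many coordinates into a jump in one, and exponential supermartingales for SAGA.

### B.1 Stochastic Variance Reduced Gradient Langevin Monte Carlo

Here $x_0=\tilde x,x_1,\dots$ are the noise-free inner iterates from a fixed snapshot, and $u_k=x_k-\tilde x$. By (D1), each inner step is a nonexpansive function of $x_k$, and $\sqrt f$ is $\sqrt{M/2}$-Lipschitz.

*Proof of Theorem 4.2.*

**Step 1: An invariant region.** Put $g=\delta\nabla f(\tilde x)$ and $r_k=\delta(\nabla F_S(x_k)-\nabla F_S(\tilde x))$. Then $r_0=0$ and
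$$u_{k+1}=u_k-r_k-g,\qquad \langle r_k,u_k\rangle\ge|r_k|^2/h .$$
For $k\ge1$ define $\Psi_k=|u_k|^2/k+\langle g,u_k\rangle$, so that $\Psi_1=0$. With $w=r_k+g+u_k/k$, expansion gives
$$\Psi_{k+1}-\Psi_k=-\frac{\langle r_k,u_k\rangle}k-\frac k{k+1}|w|^2+\langle r_k,w\rangle
\le-\frac{|r_k|^2}k\Big(\frac1h-\frac{k+1}4\Big).$$
If $h(k+1)<2$, the right side is at most $-|r_k|^2/4$. So when $h\tau<2$, every $1\le\nu\le\tau$ satisfies
$$\Psi_\nu\le-\frac1{4\nu}\Big|\sum_{k<\nu}r_k\Big|^2 .$$

**Step 2: Descent for all batches.** Let $\theta=1-h\tau/2>0$. Smoothness and the identity $\nu g=-u_\nu-\sum_{k<\nu}r_k$ yield
$$\delta\big(f(x_\nu)-f(\tilde x)\big)\le\Psi_\nu-\frac{1-h\nu/2}{\nu}|u_\nu|^2
\le-\frac\theta{4\nu}\Big(|u_\nu|^2+\Big|\sum_{k<\nu}r_k\Big|^2\Big)\le-\frac{\theta\nu}8|g|^2 .$$
Since $|\nabla f|^2\ge2mf$, we get $f(x_\nu)\le\lambda^2f(\tilde x)$ with $\lambda^2=1-\theta\delta m/4$.

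**Step 3: Adding the noise.** A noisy inner iterate lies within $\sqrt{2\delta}\sum|\xi_k|$ of the noise-free one, where the sum runs over the epoch. Its value of $\sqrt f$ is therefore at most $\lambda\sqrt{f(\tilde x)}+\sqrt h\sum|\xi_k|$. Iterating over epochs and using the triangle inequality for the sub-Gaussian norm proves (a).

**Step 4: Sharpness.** Let $N-n$ components equal $x^2/2$ and let the other $n$ vanish. With positive probability, $\nu=\tau$ and every batch consists of the vanishing components. The snapshot is then multiplied by $1-h\tau(1-n/N)<-1$. Lemma A.1(b) applies with $\Phi=|x|$ and $p$ large. ∎

*Proof of Theorem 4.3.*

(a) Let $v_i=\nabla f_i(x_k)-\nabla f_i(\tilde x)$, with average $\bar v$. Then
$$x_{k+1}=x_k-\delta\nabla f(x_k)-\gamma\sum_{i\in S}(v_i-\bar v),\qquad |v_i-\bar v|\le2|u_k| .$$
Take $p=1/(32\gamma\kappa)\ge2$ and $A_k=\|x_k\|_p^2$. Replace the batch by independent indices using (D3), and apply (D5) to the $n$ summands one at a time. Since $|x-\delta\nabla f(x)|\le(1-\delta m)|x|$,
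$$A_{k+1}\le(1-\delta m)A_k+4p\gamma^2n\|u_k\|_p^2\le(1-\delta m)A_k+\frac{\delta m}4(A_k+A_0).$$
By induction, $A_k\le(1-\delta m/2)A_0$ for all $k\ge1$. Apply Lemma A.1(a).

(b) Let $r=\lceil N/4\rceil$ components equal $x^2/2$ and let the rest vanish. By linearity we may take $\tilde x=1$. If the batch contains $j$ nonzero components, then
$$1-x_{k+1}=(1-\gamma j)(1-x_k)+\delta r .$$
Thus $1-x_k\ge0$ always, and a step with $j=0$ increases it by at least $h/4$.

Let $L=\lceil12/h\rceil\le13/h$. By (D4), with probability at least $\frac12e^{-4nL/5}$, we have $\nu\ge L$ and $j=0$ in the last $L$ steps before $\nu$. On this event $|x_\nu|\ge2$. Lemma A.1(b) applies with $\Phi=|x|$ once $p>1+4nL/(5\log2)$. This holds for $p=16n/h$. ∎

*Proof of Theorem 4.4.*

**Step 1: Mean square bounds.** Since $|\nabla F_S|^2\le2MF_S$, the gradient estimate has conditional second moment at most $4M(f(x_k)+f(\tilde x))$. Using $\langle\nabla f(x),x\rangle\ge f(x)$ and $h\le1/8$, we obtain
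$$\mathbb E|x_{k+1}|^2\le\mathbb E|x_k|^2-\tfrac32\delta\,\mathbb Ef(x_k)+\tfrac12\delta f(\tilde x). \tag{2}$$
As $m|x|^2/2\le f(x)\le M|x|^2/2$, induction gives
$$\mathbb E|x_k|^2\le\kappa|\tilde x|^2\qquad\text{for all }k. \tag{3}$$

**Step 2: Part (a).** Sum (2) over $k=0,\dots,\tau$ and discard the net contribution $-\delta f(\tilde x)$ of $k=0$. Under Option I,
$$\mathbb Ef(x_\nu)\le\Big(\frac4{3\delta m\tau}+\frac13\Big)f(\tilde x)\le\frac12f(\tilde x).$$
Nonexpansiveness gives $|u_k|\le k\delta|\nabla f(\tilde x)|$. Hence $\sqrt{f(x_\nu)}\le(1+h\tau)\sqrt{f(\tilde x)}$ for all batches. For $p\ge2$ it follows that
$$\mathbb Ef(x_\nu)^{p/2}\le\tfrac12(1+h\tau)^{p-2}f(\tilde x)^{p/2}.$$
Lemma A.1(a) with $\Phi=\sqrt f$ proves (a).

**Step 3: The target for (b).** Write $\kappa=4D$, $N=\kappa J$ and $x=(s,y)\in\mathbb R\times\mathbb R^D$. Let $\psi$ be half the squared distance to the cone $\{|y|\le s\}$. It is convex and even in $y$, and its gradient is $1$-Lipschitz. Consequently
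$$|\nabla\psi(x)|\le|x|,\qquad|\nabla_y\psi(x)|\le|y|,\qquad \psi(x)=\tfrac14(|y|-s)^2\ \text{ when }|s|\le|y| .$$
Take $J$ copies of $\psi$ and $J$ copies of each of the $2D$ functions $\frac14(s\pm y^{(j)})^2$, where $y^{(j)}$ is the $j$th coordinate. Let the remaining $(2D-1)J$ components vanish. Then
$$f=J\Big(\frac D2s^2+\frac12|y|^2+\psi\Big)$$
satisfies (A1)–(A3) with $m=J$, and $\delta J=h/\kappa$.

To obtain smooth components with Lipschitz Hessians, replace $\psi$ by its convolution with a Gaussian, minus the tangent plane at $0$. This preserves (A1)–(A3) and changes $\nabla\psi$ by a bounded amount, which can be absorbed into $W_k$ in (1). So we may analyze the noise-free recursion for $\psi$ itself.

Set
$$\Phi(s,y)=|s|-\gamma|y|/16,$$
and suppose $\Phi(\tilde x)>0$. Then $|\tilde x|\le17|\tilde s|/\gamma$. Below, $c_1,c_2,c_3\in(0,1)$ and the meaning of "large $\kappa$" depend only on $h$ and $n$.

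**Step 4: An error in $\tilde s$ spreads into $y$.** Unbiasedness gives
$$\mathbb Es_{k+1}=(1-h/4)\,\mathbb Es_k-(h/\kappa)\,\mathbb E\,\partial_s\psi(x_k).$$
By (3), $|\mathbb Es_k|\le(1-h/4)^k|\tilde s|+4|\tilde x|/\sqrt\kappa$. For $k\ge1$ and large $\kappa$, this is at most $(1-h/8)|\tilde s|$. Therefore
$$\mathbb E(s_k-\tilde s)^2\ge h^2\tilde s^2/64. \tag{4}$$

Consider the vectors $\nabla_yf_i(x_k)-\nabla_yf_i(\tilde x)$. For the two components $\frac14(s\pm y^{(j)})^2$, they are at distance $|s_k-\tilde s|$ from each other. There are $N/4$ disjoint pairs of this kind, so the population variance is at least $(s_k-\tilde s)^2/8$.

The conditional mean of $y_{k+1}$ is $y_k-(h/\kappa)(y_k+\nabla_y\psi(x_k))$, whose norm is at least $(1-2h/\kappa)|y_k|$. By (D2),
$$\mathbb E|y_{k+1}|^2\ge(1-2h/\kappa)^2\,\mathbb E|y_k|^2+\frac{\gamma^2n}{11}\,\mathbb E(s_k-\tilde s)^2 .$$
Iterate this $D$ times, using (4) and $(1-2h/\kappa)^{2D}\ge1/2$. We find
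$$\|y_k\|_2\ge c_1\sqrt\kappa\,|\tilde s|\qquad\text{for all }k\ge D+1. \tag{5}$$

**Step 5: One batch turns $|y|$ into an error in $s$.** Condition on $x_k=(s,y)$ and distinguish two cases.

- If $|s|\ge\gamma|y|/8$, consider batches of vanishing components. Then $|x_{k+1}-x_k|\le h|\tilde x|$, and $\Phi(x_k)\ge\gamma|y|/16$.
- If $|s|<\gamma|y|/8$, consider batches with one copy of $\psi$ and $n-1$ vanishing components. Then $x_{k+1}$ is within $2h|\tilde x|$ of $x'=x_k-\gamma\nabla\psi(x_k)$. The first coordinate of $x'$ is $s+\gamma(|y|-s)/2\ge3\gamma|y|/8$, and its $y$-part has norm at most $2|y|$. So $\Phi(x')\ge\gamma|y|/4$.

For large $\kappa$, each of these kinds of batch has probability at least $4^{-n}/\kappa$. Since $\Phi$ is $2$-Lipschitz,
$$\mathbb P\Big(\Phi(x_{k+1})\ge\frac{\gamma|y_k|}{16}-|\tilde x|\ \Big|\ x_k\Big)\ge\frac{4^{-n}}\kappa .$$

**Step 6: Conclusion.** For $p\ge2$, $k\ge D+1$ and large $\kappa$, this and (5) give
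$$\|\Phi(x_{k+1})_+\|_p\ge\Big(\frac{4^{-n}}\kappa\Big)^{1/p}\Big(\frac{\gamma\|y_k\|_2}{16}-|\tilde x|\Big)\ge c_2\,\kappa^{1/2-1/p}|\tilde s| .$$
Under either option, $\nu$ is independent of the batches, and $\tau\ge4D$ gives $\mathbb P(\nu\ge D+2)\ge1/2$. Hence
$$\|\Phi(x_\nu)_+\|_p\ge c_3\,\kappa^{1/2-1/p}\,\Phi(\tilde x).$$
Choose $p$ with $\frac12-\frac1p=\log(2/c_3)/\log\kappa$. For large $\kappa$ we have $p\le2+C/\log\kappa$, and Lemma A.1(b) applies with $\lambda=2$. ∎

### B.2 SAGA Proof

Write $a_i=\nabla f_i(\phi_i)$, $b_i=\nabla f_i(x)$ and $G=\sum_ia_i$. Let $|X|_\infty=\max\{|x|,|\phi_1|,\dots,|\phi_N|\}$, and let $\Delta$ denote a one-step increment. The noise-free step is
$$\Delta x=-\gamma\sum_{i\in S}(b_i-a_i)-\delta G,\qquad \Delta G=\sum_{i\in S}(b_i-a_i).$$
The batch therefore cancels in the quantity $z=x+\gamma G$:
$$\Delta z=-\delta G. \tag{6}$$
This conservation law enters both halves of the theorem.

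*Proof of Theorem 4.1.*

**Step 1: Mean square contraction.** Run two chains with the same batches and the same noise, which may be zero. Let $\hat x,\hat\phi_i,\hat a_i,\hat b_i$ denote the differences, and put
$$U=|\hat x|^2+4\gamma^2\sum_i|\hat a_i|^2,\qquad\Omega=\sum_i\langle\hat x,\hat b_i\rangle\ge m|\hat x|^2 .$$
Co-coercivity gives $\sum|\hat b_i|^2\le\Omega$ and $|\sum\hat b_i|^2\le N\Omega$. By (D2), conditionally on the present,
$$\mathbb E\,\Delta|\hat x|^2\le-\delta(2-h)\Omega+2\gamma\delta\sum_i\big(|\hat a_i|^2+|\hat b_i|^2\big).$$
The second term of $U$ has expected increment $4\gamma\delta\sum(|\hat b_i|^2-|\hat a_i|^2)$. Since $h+6\gamma\le1$,
$$\mathbb E\,\Delta U\le-\delta\Omega-2\gamma\delta\sum_i|\hat a_i|^2\le-\rho U,\qquad\rho=\min\Big\{\delta m,\frac n{2N}\Big\}. \tag{7}$$
Also $\mathbb E\,\Delta|\hat\phi_i|^2=\frac nN(|\hat x|^2-|\hat\phi_i|^2)$. Together these give
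$$\mathbb E|X_k-X_k'|_\infty^2\le C(1-\rho)^k|X_0-X_0'|_\infty^2, \tag{8}$$
with $C$ independent of $k$ and of the starts. A power of the transition kernel thus contracts $W_2$. This yields the unique stationary law with finite second moment, and convergence to it.

From now on the chain is noise-free. The zero state is then fixed, so (7) and (8) apply with $X'=0$. Lemma A.1(a) gives $\alpha\ge2$.

**Step 2: An energy identity.** Let $\mathcal D_i$ be the Bregman divergence of $f_i$, as in (D1). Define
$$\mathcal E=\tfrac12|x|^2+\gamma\sum_i\mathcal D_i(0,\phi_i),\qquad e_i=f_i(x)+\mathcal D_i(0,\phi_i),\qquad D_i=\mathcal D_i(x,\phi_i).$$
The term $\mathcal D_i(0,\phi_i)$ equals the conjugate value $f_i^*(a_i)$. Such terms are common in primal-dual analyses, for example that of Lan and Zhou (2018). From the definitions and (D1),
$$e_i\ge\tfrac12(|a_i|^2+|b_i|^2),\qquad D_i=e_i-\langle x,a_i\rangle\ge\tfrac12|b_i-a_i|^2,$$
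$$\mathcal D_i(0,x)-\mathcal D_i(0,\phi_i)=\langle x,b_i-a_i\rangle-D_i .$$
Hence $\Delta\mathcal E=-\gamma\sum_{i\in S}D_i-\delta\langle x,G\rangle+\frac12|\Delta x|^2$. By Cauchy–Schwarz,
$$\Delta\mathcal E\le-\gamma\sum_{i\in S}\big(D_i-h|b_i-a_i|^2\big)-\delta\langle x,G\rangle+\delta^2|G|^2. \tag{9}$$

In the next two steps we find a function $V$ with $\frac12|x|^2\le V\le C|X|_\infty^2$, and a number $\beta\ge(1/\gamma+m)/240$, such that
$$|X|_\infty\le R\quad\Longrightarrow\quad\Delta V\le R^2/2\ \text{ and }\ \mathbb E\,e^{\beta\Delta V/R^2}\le1. \tag{10}$$
Note that $|X|_\infty\le R$ implies $|a_i|\le R$, $e_i\le R^2$ and $D_i\le2R^2$.

**Step 3: The case $\gamma m<11$.** Take $V=\mathcal E$ and $\beta=1/(20\gamma)$. Insert $|b_i-a_i|^2\le4e_i$ and $|G|^2\le2N\sum e_i$ into (9). With $Y_i=\langle x,a_i\rangle-e_i/2$, we get
$$\Delta V\le\gamma\sum_{i\in S}Y_i-\delta\langle x,G\rangle+\frac\delta4\sum_ie_i .$$
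Here $Y_i\le R^2$ and $Y_i^2\le5R^2e_i$. In particular $\Delta V\le\frac94hR^2\le R^2/2$. With $t=\beta/R^2$, (D3) gives
$$\log\mathbb Ee^{t\Delta V}\le t\delta\Big(\sum_i\big(Y_i+t\gamma Y_i^2\big)-\langle x,G\rangle+\frac14\sum_ie_i\Big)
\le t\delta\Big(-\frac12+\frac14+\frac14\Big)\sum_ie_i=0 .$$

**Step 4: The case $\gamma m\ge11$.** Take $V=\mathcal E+\frac12|z|^2$ and $\beta=m/32$. By (6),
$$\Delta\tfrac12|z|^2=-\delta\langle x,G\rangle-\delta\gamma|G|^2+\tfrac12\delta^2|G|^2 .$$
Put $\eta=8/(\gamma m)\le3/4$, so that $D_i-h|b_i-a_i|^2\ge\frac34D_i\ge\eta D_i$. Adding (9) and using $\delta\le\gamma/4$, we get
$$\Delta V\le-\eta\gamma\sum_{i\in S}D_i-2\delta\langle x,G\rangle-\tfrac12\delta\gamma|G|^2 .$$
Since $2|x||G|-\frac12\gamma|G|^2\le2|x|^2/\gamma$, it follows that $\Delta V\le2\delta R^2/\gamma\le R^2/2$.

Keeping only the fraction $\eta$ of the dissipation is what permits a large $\beta$. With $t=\beta/R^2$ we have $t\eta\gamma D_i\le1/2$. Also $\sum_iD_i\ge\frac m2|x|^2-\langle x,G\rangle$. So (D3) gives
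$$\begin{aligned}
\frac1{t\delta}\log\mathbb Ee^{t\Delta V}&\le-\frac\eta2\sum_iD_i-2\langle x,G\rangle-\frac\gamma2|G|^2\\
&\le-\frac{\eta m}4|x|^2+2|x||G|-\frac\gamma2|G|^2\ \le\ 0 .
\end{aligned}$$
This establishes (10) in both cases.

**Step 5: A maximal inequality.** For $X_0\ne0$, let $R_0=\max\{|X_0|_\infty,\sqrt{2V_0}\}$ and $R_j=2^jR_0$. Let $\sigma_j$ be the first time at which $V_k>R_j^2/2$.

Each stored point is an initial value or an earlier iterate. Hence $|X_k|_\infty\le R_j$ for $k<\sigma_j$. If $\sigma_j<\infty$, then (10) gives $V_{\sigma_j}\le R_j^2=R_{j+1}^2/4$.

By (10) again, $\exp(\beta V_k/R_{j+1}^2)$ is a supermartingale until time $\sigma_{j+1}$. Optional stopping yields $\mathbb P(\sigma_{j+1}<\infty\mid\sigma_j<\infty)\le e^{-\beta/4}$. Therefore
$$\mathbb P\Big(\sup_k|X_k|_\infty>2^jR_0\Big)\le e^{-\beta j/4}.$$
For every $q<\beta/(4\log2)$, it follows that $\mathbb E\sup_k|X_k|_\infty^q\le C_q|X_0|_\infty^q$.

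**Step 6: Part (a).** Let $2<p<q<\beta/(4\log2)$. Interpolate between (8) and Step 5 by Hölder's inequality. The ratio $\mathbb E|X_k|_\infty^p/|X_0|_\infty^p$ then tends to zero, uniformly in $X_0$. Lemma A.1(a) applies with $\Phi=|\cdot|_\infty$. Since $960\log2<700$, this proves (a). Fatou's lemma transfers the bound to the stationary law.

**Step 7: Convergence forces $G$ to become large.** For (b), let $r=\lceil N/\kappa\rceil$ components equal $x^2/2$ and let the rest vanish. We use (7) with $X'=0$ and with $r$ in place of $m$. Thus $\rho=\min\{\delta r,n/(2N)\}$. Put $\ell=\delta/\rho\ge2\gamma$ and
$$\Phi=|x|-2\gamma\Big(\sum_i|a_i|^2\Big)^{1/2}.$$
Suppose $\Phi(X_0)>0$ and let $R=|x_0|$, so that $U_0\le2R^2$.

Take $T_1=\lceil4/\rho\rceil$. By (7) and Markov's inequality, $\mathbb P(|x_{T_1}|>R/2)\le8e^{-4}<1/4$. Since $U$ is a supermartingale, $\mathbb P(\sup_kU_k>8R^2)\le1/4$. Outside these two events, summing (6) gives
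$$R/2\le|x_0-x_{T_1}|\le(2\gamma+\delta T_1)\max_{k\le T_1}|G_k|\le\tfrac{11}2\,\ell\max_{k\le T_1}|G_k| .$$
So with probability at least $1/2$, the chain reaches by time $T_1$ a state with $U\le8R^2$ and $|G|\ge R/(11\ell)$.

**Step 8: A stale table pushes the iterate away.** From the first such state, suppose the next $T_2=\lceil99/\rho\rceil$ batches avoid the $r$ nonzero components. By (D4), this has probability at least $e^{-2rnT_2/N}$.

During these steps the $a_i$ do not change, and $x$ moves by $\delta T_2|G|\ge9R$. Both terms of $\Phi$ were at most $3R$ in size beforehand. So afterwards $\Phi\ge3R\ge3\Phi(X_0)$.

Lemma A.1(b) therefore applies, with $T=T_1+T_2$, whenever
$$p\log3>\log2+2rnT_2/N .$$
We have $2rnT_2/N\le200(1/\gamma+2r)$, $r\le N/\kappa+1$ and $1/\gamma\ge8$. Hence $p=400(1/\gamma+N/\kappa)$ qualifies. The lemma allows a stationary start, so the stationary $p$th moment is infinite as well. ∎

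## C Control Variates with Underdamped Langevin MCMC

*Proof of Theorem 4.5.* It suffices to find a positive definite quadratic form $Q$ whose noise-free increments satisfy $\Delta Q\le0$ for every batch and $\mathbb E\Delta Q\le-cQ$. Then $\mathbb E(Q+\Delta Q)^{p/2}\le(1-c)Q^{p/2}$ for all $p\ge2$, and Lemma A.1(a) applies to $\sqrt Q$.

For SGLD and CV-LD, the noise-free map is $x\mapsto x-\delta\nabla F_S(x)$. Co-coercivity gives $\Delta|x|^2\le-\delta\langle x,\nabla F_S(x)\rangle$. This is nonpositive and has mean at most $-\delta m|x|^2$.

For CV-ULD, take $Q=\frac12(|x|^2+|x+v|^2)$, as in Cheng et al. (2018). Consider one step on $t\in[0,h]$ and put $r=\nabla F_S(x_0)/M$, so that $\langle x_0,r\rangle\ge|r|^2$. Then
$$\frac{dQ}{dt}=-|v_t|^2-\langle v_t,r\rangle-\langle x_t-x_0,r\rangle-\langle x_0,r\rangle .$$
Let $I=\int_0^h(|v_t|^2+|r|^2)\,dt$. The two middle terms integrate to at most $\frac{1+h}2I$. Hence $\Delta Q\le-\frac18I-\frac h4\langle x_0,r\rangle$.

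The formula $v_t=e^{-2t}v_0-\frac12(1-e^{-2t})r$ gives $|v_0|^2\le2(|v_t|^2+|r|^2)$. Therefore
$$\Delta Q\le-\frac h{16}|v_0|^2-\frac h4\langle x_0,r\rangle\le0 .$$
Finally, $\mathbb E\langle x_0,r\rangle\ge|x_0|^2/\kappa$. ∎

## D Technical Results

**(D1)** Let $F$ be convex with $L$-Lipschitz gradient, and let $\mathcal D(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$. Then
$$\frac1{2L}|\nabla F(x)-\nabla F(y)|^2\le\mathcal D(x,y)\le\frac L2|x-y|^2 .$$
In particular, $\nabla F$ is co-coercive: $\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge|\nabla F(x)-\nabla F(y)|^2/L$. The map $x\mapsto x-\delta\nabla F(x)$ is nonexpansive for $\delta L\le2$. If $F\ge0$, then $|\nabla F|^2\le2LF$.

**(D2)** For vectors $v_1,\dots,v_N$ with average $\bar v$,
$$\mathbb E\Big|\sum_{i\in S}(v_i-\bar v)\Big|^2=\frac{n(N-n)}{N-1}\cdot\frac1N\sum_i|v_i-\bar v|^2 .$$

**(D3)** The expectation of a convex function of $\sum_{i\in S}v_i$ does not decrease when $S$ is replaced by $n$ independent uniform indices (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for non-scalar populations). Since $e^y\le1+y+y^2$ for $y\le1$, real numbers $y_i\le1$ satisfy
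$$\log\mathbb E\exp\sum_{i\in S}y_i\le\frac nN\sum_i(y_i+y_i^2).$$

**(D4)** Let $r\le\lceil N/4\rceil$, so that $r\le2N/5$. A batch avoids $r$ given indices with probability
$$\prod_{j=0}^{n-1}\Big(1-\frac r{N-j}\Big)\ge\Big(1-\frac{4r}{3N}\Big)^n\ge e^{-2rn/N}.$$

**(D5)** If $p\ge2$ and the random vectors $Y,Z$ satisfy $\mathbb E[Z\mid Y]=0$, then
$$\|Y+Z\|_p^2\le\|Y\|_p^2+(p-1)\|Z\|_p^2 .$$
This is the subquadratic averages inequality of Huang et al. (2022), applied to matrices with one column.
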